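\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\shift}{\mathrm{shift}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Tailored inference for populations of any size:\\
the optimal length of conditionally valid intervals under covariate shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large study is often used to make a decision about a small group, such as the patients of one clinic. The relevant parameter is then defined conditionally on the attributes of that group, and a confidence interval should be valid given those attributes. Jin and Rothenh\"ausler constructed such intervals under covariate shift. Their theorem requires the target size $m$ to be at least proportional to the study size $n$, and the product of two nuisance errors to be $o(n^{-1/2})$.

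We construct conditionally valid intervals for every $m\ge1$ and study how short they can be. For H\"older regression functions with smoothness $\beta$ in dimension $d$, we give a finite-sample bound on the length in terms of $m$, $n$, the error $\eps$ of the density ratio, and the probability $\delta$ of drawing attributes for which conditional coverage fails. For means, we prove a matching lower bound whenever $\beta\ge d/2$, the shift is known, or $m\le n^{2\beta/d}$. For every $\beta$ we find the exact condition for conditionally valid intervals of root-$n$ length: $m/n^{d/(2\beta+d)}\to\infty$ and $\eps=O\{\min(m,n)^{\beta/d}n^{-1/2}\}$.
\end{abstract}

\section{Introduction}

The population for which a decision is made is seldom the one on which data were collected. Consider a clinic that is deciding whether to adopt a treatment. It knows the attributes of its own $m$ patients, and it has attributes and outcomes from a national study of $n$ other patients. It would like a confidence interval for the expected outcome of its own patients, and the interval should be reliable for these particular patients.

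\citet{JR} call this problem \emph{transductive inference}. Their main theorem, in their Section~3.4, gives an interval whose coverage, conditional on all attributes, converges in probability to the nominal level. The length is of order $n^{-1/2}$ and asymptotically does not depend on $m$. Apart from regularity and consistency conditions, the theorem assumes
\begin{equation}\label{eq:JR}
m\ge c_0n\quad\text{for a fixed }c_0>0,\qquad
\|\hat w-w\|_{L_2}\,\|\hat\eta-\eta\|_{L_2}=o_P(n^{-1/2}),
\end{equation}
where $w$ is the density ratio of the two populations and $\eta$ is the regression of the influence function on the attributes.

The first condition excludes the clinic, for which $m$ is much smaller than $n$. Two difficulties arise there. The errors of $\hat\eta$ at the target attributes need not average out to $o(n^{-1/2})$. Also, for a nonlinear parameter, the expansion around the super-population value typically has a remainder of order $1/m$. The theorem leaves a further question open for all $m$, namely what it costs to make undercoverage rare. An agency that reports to many clinics may require that coverage fail for at most a very small fraction $\delta$ of them.

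This paper treats these questions together. We first prove conditional validity for arbitrary $m$, under a rate condition that contains \eqref{eq:JR} as a special case (Theorems~\ref{thm:general} and~\ref{thm:smooth}). Our main result, Theorem~\ref{thm:main}, concerns the best possible length. Suppose that the regression function has H\"older smoothness $\beta$ on $[0,1]^d$ and that $\|\hat w-w\|_{L_2}\le\eps$. Put
\begin{equation}\label{eq:a}
N=\min(m,n),\qquad \ell=\min\{N,\,1+\log(1/\delta)\},\qquad a=\eps+\sqrt{\ell/N}.
\end{equation}
We construct an interval that is valid in finite samples, outside a set of attributes of probability $\delta$, and whose expected length is at most a constant times
\begin{equation}\label{eq:rho}
\rho=n^{-1/2}+a^{\frac{d}{2\beta+d}}\,(nN)^{-\frac{\beta}{2\beta+d}}+a\,n^{-\beta/d}.
\end{equation}
For a mean, no such interval has worst-case length of smaller order than $\rho-\eps n^{-\beta/d}$. The two bounds agree unless $N\eps^2\gg\ell+n^{2\beta/d}$, which can happen only if $\beta<d/2$. In that region we do not determine the optimal length, but we do show that it is not of root-$n$ order. The quantities $\eps$ and $\delta$ enter \eqref{eq:rho} only through $a$. Thus conditional validity costs as much as an additional error of $\sqrt{\ell/N}$ in the density ratio.

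\begin{example}[One attribute, two derivatives]
Let $d=1$, $\beta=2$ and $m\le n$, and suppose that the shift is known. The optimal length is of order
\[
n^{-1/2}+m^{-1/2}\,n^{-2/5}\,\ell^{1/10}.
\]
Conditional validity with the asymptotic length of \citet{JR} is attainable as soon as $m/n^{1/5}\to\infty$. If $m=O(n^{1/5})$, no interval of root-$n$ length is conditionally valid uniformly over the model. To obtain root-$n$ length with validity at every realization of the attributes, $m$ must be at least of order $n^{1/4}$.
\end{example}

\section{Inferential targets}

\subsection{Conditional parameters}

We observe i.i.d.\ pairs $(D_i,Z_i)$, $i\le n$, from $P$. Independently, we observe i.i.d.\ attributes $Z_j^{\rm new}$, $j\le m$, from $Q$. The law of $D$ given $Z$ is the same under $P$ and $Q$, and $dQ/dP=w(z)$. We take $n$ to be even. Write $\cZ$ for the collection of all $n+m$ attributes and $Q_m$ for the empirical law of the target attributes. We use $Pf$ for $\int f\,dP$, $\|f\|_P$ for the $L_2(P)$ norm, and a dot for a derivative in $\theta$.

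Let $s(D,\theta)$ be a score, with $\theta$ in an interval $\Theta$. As in the theorems of \citet{JR}, the parameter is scalar. Define
\[
t_\theta(z)=\EE\{s(D,\theta)\mid Z=z\},\qquad v_\theta(z)=\Var\{s(D,\theta)\mid Z=z\}.
\]
The \emph{conditional parameter} $\theta_m$ is the solution, assumed unique, of $Q_mt_\theta=0$. The super-population parameter $\theta_0$ solves $Qt_\theta=0$, and the function $\eta$ in \eqref{eq:JR} is $-t_{\theta_0}/Q\dot t_{\theta_0}$. We are given an estimate $\hat w$ of $w$. As in the main theorem of \citet{JR}, it comes from external data, so we treat it as a fixed function that may change with $n$.

\begin{example}[Mean outcome]\label{ex:mean}
Let $D=Y\in[-1,1]$, $\Theta=[-1,1]$, $s(D,\theta)=Y-\theta$ and $\mu(z)=\EE(Y\mid Z=z)$. Then $\theta_m=m^{-1}\sum_j\mu(Z_j^{\rm new})$. For $m=1$ this is the regression function at one point, and as $m\to\infty$ it approaches $Q\mu$.
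\end{example}

\subsection{Related work}

\noindent\textit{Conditional parameters with random attributes.}
\citet{AIZ} give marginal inference for conditional parameters. The closest work to ours is \citet{JR}, from which we take the transductive problem and the conditional guarantee. A remark in their Section~3.4 suggests that estimating equations and undersmoothing could give guarantees like theirs, but does not develop the suggestion. Our construction is of this kind.

\medskip\noindent\textit{Inference with fixed attributes.}
Building on \citet{Donoho}, \citet{AK} derive bias-aware intervals for covariate-conditional average treatment effects. These are optimal or nearly so at each design when the errors are Gaussian. They also show that root-$n$ inference requires $\beta\ge d/2$. For means, the endpoint $\delta=0$ of our result lies in their setting. Our contribution concerns the range $\delta>0$, where biases at different attributes cancel and intervals can be polynomially shorter.

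\medskip\noindent\textit{Distribution shift and undersmoothing.}
Our estimating function has the augmented weighting form of \citet{RRZ}. For samples of comparable size, it is known that cross-fitted, undersmoothed linear smoothers weaken the product condition \citep{NR,McClean}. It is also known that sufficient smoothness removes the need to estimate $w$ \citep{HMZ}. \citet{Bonvini} study super-population effects in models that combine black-box nuisance errors with smoothness. We borrow the undersmoothing idea from this literature, which does not give the dependence of the optimal length on $m$ and $\delta$.

\medskip\noindent\textit{Small targets and coverage for most attributes.}
\citet{Ferman} studies matching with few treated units and many controls, where the noise in the treated outcomes does not vanish. \citet{HH} construct regression bands with nominal pointwise coverage at all but a fraction of the points, which resembles our guarantee at $m=1$. Guarantees with two error probabilities also appear in training-conditional conformal prediction \citep{Vovk}.

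\medskip\noindent\textit{Lower bounds.}
\citet{KR} show that the optimal error for integrating a smooth function from $n$ noiseless evaluations, at confidence $1-\delta$, is $n^{-\beta/d}\min\{1,\sqrt{\log(1/\delta)/n}\}$. This has the form of the last term of \eqref{eq:rho} when $\eps=0$ and $m\ge n$. For that term we use their device, which goes back to Bakhvalov, of placing random signs on unobserved cells. Our bound in $\eps$ adapts the joint perturbations of \citet{Robins09}. The dependence of the middle term on $\delta$ needs a different argument, in which the prior on the regression function depends on the realized attributes.

\section{Conditional inference}

\subsection{Conditional guarantees}\label{sec:guarantee}

Let $\cM$ be a collection of pairs $(P,Q)$. A confidence set $\hat C$ is \emph{$(\alpha,\delta)$-valid} over $\cM$ if
\[
\PP\big\{\PP(\theta_m\in\hat C\mid\cZ)<1-\alpha\big\}\le\delta\qquad\text{for every }(P,Q)\in\cM.
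\]
This implies marginal coverage of at least $1-\alpha-\delta$. The case $\delta=0$ asks for coverage at almost every realization of the attributes, and we then set $\ell=N$ in \eqref{eq:a}.

A sequence of sets is \emph{asymptotically conditionally valid} over $\cM$ if, for every $\alpha'>\alpha$, it is $(\alpha',\delta_n)$-valid for some $\delta_n\to0$. This holds whenever the conclusion of \citet{JR} holds uniformly over $\cM$.

The length $|\hat C|$ of a set is its diameter, with $|\emptyset|=0$. The convex hull of $\hat C$ is an interval with the same length and no smaller coverage. In asymptotic statements, $n\to\infty$ and $m=m_n\ge1$ is an arbitrary sequence, possibly bounded.

\subsection{Transductive inference for a population of any size}

Given $\cZ$, the target $\theta_m$ is a constant. We can therefore test each candidate value directly, without expanding $\theta_m$ around $\theta_0$.

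Split the source sample into halves $I_1$ and $I_2$. On each half take a linear smoother $L_uf(z)=\sum_{i\in I_u}\lambda_i(z)f(Z_i)$, where the functions $\lambda_i$ depend only on the attributes in $I_u$. Let $P_{-u}$ be the empirical law of the source attributes outside $I_u$. Define the imbalance $\nu_u$ and the weights $\gamma_i$ by
\[
\nu_uf=Q_mf-P_{-u}(\hat wf),\qquad
\gamma_i=\frac{\hat w(Z_i)}{n}+\frac12\nu_u\lambda_i\quad(i\in I_u).
\]
Since $n^{-1}\sum_i\hat w(Z_i)f(Z_i)=Q_mf-\frac12\sum_u\nu_uf$, every function $f$ satisfies
\begin{equation}\label{eq:identity}
\sum_{i=1}^n\gamma_if(Z_i)-Q_mf=\frac12\sum_{u=1}^2\nu_u(L_uf-f).
\end{equation}
Let $\tilde t_\theta$ be an external estimate of $t_\theta$, possibly zero. Let $\check t_\theta$ be a further estimate, used only for the variance. We set
\begin{gather}
\hat S(\theta)=Q_m\tilde t_\theta+\sum_i\gamma_i\{s(D_i,\theta)-\tilde t_\theta(Z_i)\},\qquad
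\hat V(\theta)=\sum_i\gamma_i^2\{s(D_i,\theta)-\check t_\theta(Z_i)\}^2,\notag\\
\hat C=\big\{\theta\in\Theta:|\hat S(\theta)|\le z_{1-\alpha/2}\hat V(\theta)^{1/2}\big\},\label{eq:C}
\end{gather}
where $z_{1-\alpha/2}$ is the standard normal quantile. Write $e_i(\theta)=s(D_i,\theta)-t_\theta(Z_i)$ and $r_{u,\theta}=L_u(t_\theta-\tilde t_\theta)-(t_\theta-\tilde t_\theta)$. By \eqref{eq:identity},
\begin{equation}\label{eq:decomp}
\hat S(\theta)=Q_mt_\theta+W(\theta)+R(\theta),\qquad
W(\theta)=\sum_i\gamma_ie_i(\theta),\qquad R(\theta)=\frac12\sum_u\nu_ur_{u,\theta}.
\end{equation}
Given $\cZ$, the term $R$ is a bias and $W$ is a sum of independent centered variables. The noise of the smoother is part of $W$, so it need not be negligible. Let $V=\sum_i\gamma_i^2v_{\theta_m}(Z_i)$ be the conditional variance of $W(\theta_m)$. The next result is proved in Section~\ref{app:general}.

\begin{theorem}[Asymptotic conditional validity for any $m$]\label{thm:general}
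Let $\Theta_n\subset\Theta$ be nonrandom compact intervals of length $\Delta_n>0$ with $\PP(\theta_m\in\Theta_n,\,V>0)\to1$. Suppose that $r_{u,\theta}(z)$ is continuously differentiable in $\theta\in\Theta_n$, and put $g_u=\sup_{\theta\in\Theta_n}\max(|r_{u,\theta}|,\Delta_n|\dot r_{u,\theta}|)$. Assume that
\begin{itemize}
\item[(i)] $\sum_i\gamma_i^4\,\EE\{e_i(\theta_m)^4\mid\cZ\}=o_P(V^2)$, and $\hat V(\theta_m)/V\to1$ in probability;
\item[(ii)] $\|\hat w-w\|_P\|g_u\|_P+m^{-1/2}\|g_u\|_Q+n^{-1/2}\|\hat wg_u\|_P=o_P(V^{1/2})$ for $u=1,2$.
\end{itemize}
Then $\PP(\theta_m\in\hat C\mid\cZ)\to1-\alpha$ in probability. The laws $P$ and $Q$ may depend on $n$.
\end{theorem}

\begin{remark}[Relation to \eqref{eq:JR}]
Take $\lambda_i\equiv0$, so that $V$ is of order $1/n$ in nondegenerate problems. For a mean, the choice $\tilde t_\theta=\hat\mu-\theta$ gives $g_u=|\hat\mu-\mu|$. The first term in (ii) then gives the product condition. If $m\ge c_0n$, the other two terms require only $L_2$ consistency. For a general score and $m\ge c_0n$, let $\tilde t_\theta\equiv\tilde t$ estimate $t_{\theta_0}$, and center $\Theta_n$ at $\theta_0$ with $\sqrt n\Delta_n\to\infty$ slowly. Then $g_u\le|\tilde t-t_{\theta_0}|+\Delta_nK$, where $K(z)$ bounds $|\dot t_\theta(z)|$ near $\theta_0$. The extra term is negligible in (ii) if $\hat w$ is uniformly consistent and $(1+w)K\in L_2(P)$.
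\end{remark}

\subsection{Transductive inference under smoothness}

We now verify the conditions of Theorem~\ref{thm:general} in a model where optimality can also be assessed. Let $\|f\|_\beta$ be the H\"older norm on $[0,1]^d$. It is the maximum of the sup norms of all derivatives of order below $\beta$, and of the H\"older constants, with exponent $\beta-\lceil\beta\rceil+1$, of the derivatives of order $\lceil\beta\rceil-1$.

Fix $\beta>0$, $B\ge4$, a compact interval $\Theta$, and a score that is continuously differentiable in $\theta$. Suppose that $0\le\hat w\le B$. For $\eps\in[0,B]$, let $\cM(\eps)$ consist of the pairs $(P,Q)$ that satisfy the following assumption.

\begin{assumption}\label{ass:model}
(i) Under $P$, the attribute $Z$ has a density on $[0,1]^d$ with values in $[1/B,B]$. Moreover, $w\le B$ and $\|\hat w-w\|_P\le\eps$.
(ii) $\|t_\theta\|_\beta\le B$ and $\|\dot t_\theta\|_\beta\le B$ for all $\theta$.
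(iii) $\EE\{\sup_\theta(|s|+|\dot s|)^4\mid Z\}\le B^4$ and $v_\theta\ge1/B$.
(iv) $\dot t_\theta\le-1/B$, and $\theta\mapsto t_\theta(z)$ has a zero in $\Theta$ for every $z$.
\end{assumption}

Neither $w$ nor the density is assumed to be smooth. Part (iv) makes $\theta_m$ well defined for every $m$, including $m=1$. Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,d,B$ and $\Theta$, and may change from line to line.

From now on we take $\tilde t_\theta=0$ and use the smoother of Section~\ref{app:algo}. It fits a polynomial on each of $k\le n$ equal cubes, where $k$ is a power of $2^d$, and moves to a larger cube where a local fit is ill-conditioned. For $\check t_\theta$ we average $s(D_i,\theta)$ within cubes of side $1/\lceil\log n\rceil$, with value zero on empty cubes. Put
\[
\sigma_k^2=\frac{1+k/N}{n},\qquad \sigma_{\shift}^2=\frac{P(w^2v_{\theta_0})}{(Q\dot t_{\theta_0})^2}.
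\]
The second quantity is the asymptotic variance in \citet{JR}. The next result is proved in Section~\ref{app:smooth}.

\begin{theorem}[Exact coverage and length]\label{thm:smooth}
Suppose that $k=o(n)$ and $(\eps+N^{-1/2})k^{-\beta/d}=o(\sigma_k)$.
\begin{itemize}
\item[(a)] Uniformly over $\cM(\eps)$, the set \eqref{eq:C} satisfies $\PP(\theta_m\in\hat C\mid\cZ)\to1-\alpha$ in probability, and $|\hat C|=O_P(\sigma_k)$.
\item[(b)] Suppose also that $k=o(N)$, that $\eps\to0$, and that $(P,Q)$ is fixed with $\theta_0$ interior to $\Theta$. Then $\sqrt n\,|\hat C|\to2z_{1-\alpha/2}\sigma_{\shift}$ in probability.
\end{itemize}
\end{theorem}

A sequence $k$ as in (a) exists whenever $\eps\sqrt N=o(n^{\beta/d})$: it suffices to let $n/k\to\infty$ slowly. This covers every $m$ if the shift is known or $\beta>d/2$. A sequence as in (b) exists whenever
\begin{equation}\label{eq:new}
(\eps+N^{-1/2})\,N^{-\beta/d}=o(n^{-1/2}),
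\end{equation}
by letting $N/k\to\infty$ slowly. For an $L_2$-consistent $\hat w$, the single condition \eqref{eq:new} therefore replaces both conditions in \eqref{eq:JR}, with the same coverage and the same asymptotic length. It allows $m$ to be a small power of $n$. It is also weaker when $m\ge c_0n$. In that case it has $n^{-\beta/d}$ in place of $\|\hat\eta-\eta\|_{L_2}$, whose minimax order from $n$ observations is $n^{-\beta/(2\beta+d)}$ \citep{Stone}.

\subsection{The optimal length of conditionally valid intervals}

To control $\delta$ in finite samples, we widen the set by an allowance for the bias. Let $H_u(z)$ be the side of the cube that $L_u$ uses at $z$, and let $\hat H^2=\sum_u(Q_m+P_{-u})H_u^{2\beta}$. The worst-case bias at the realized attributes is at most $C\hat H$. Lemma~\ref{lem:imbalance} shows that, outside an event of probability $\delta$, the actual bias is at most $Ca\hat H$.

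Let $k$ be the largest power of $2^d$ that does not exceed $\min\{n,(nNa^2)^{d/(2\beta+d)}\}$. Define
\begin{equation}\label{eq:Cdelta}
\hat C_\delta=\big\{\theta\in\Theta:|\hat S(\theta)|\le B\alpha^{-1/2}\|\gamma\|+C_*\,a\,\hat H\big\}.
\end{equation}
Here $\|\gamma\|$ is the Euclidean norm, and $C_*$ is a sufficiently large constant that depends only on $\beta,d,B$ and $\Theta$. The two parts of the main theorem are proved in Sections~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}[Optimal length]\label{thm:main}
Fix $\alpha\in(0,1/2)$. There are constants $c,C,\delta_0>0$ such that the following hold for all $m\ge1$, all even $n$ and all $\eps\in[0,B]$, with $\rho$ as in \eqref{eq:rho}.
\begin{itemize}
\item[(a)] For every $\delta\in[0,1]$, the set $\hat C_\delta$ is $(\alpha,\delta)$-valid over $\cM(\eps)$, and $\sup_{\cM(\eps)}\EE|\hat C_\delta|\le C\rho$.
\item[(b)] Consider Example~\ref{ex:mean} with $\hat w\equiv1$, and let $\delta\in[0,\delta_0]$. Every confidence set $\hat C$ that is $(\alpha,\delta)$-valid over $\cM(\eps)$ satisfies
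\[
\sup_{\cM(\eps)}\EE|\hat C|\ge c\Big\{n^{-1/2}+a^{\frac d{2\beta+d}}(nN)^{-\frac\beta{2\beta+d}}+\sqrt{\ell/N}\,n^{-\beta/d}\Big\}.
\]
\end{itemize}
In particular, in the setting of (b), the minimax expected length is of exact order $\rho$ whenever $N\eps^2\le B^2(\ell+n^{2\beta/d})$. This inequality holds if $\beta\ge d/2$, or $\eps=0$, or $\delta=0$, or $m\le n^{2\beta/d}$.
\end{theorem}

The theorem determines the boundary of root-$n$ inference for all values of the parameters. The following corollary is proved in Section~\ref{app:cor}.

\begin{corollary}[When root-$n$ length is possible]\label{cor}
In the setting of Theorem~\ref{thm:main}(b), let $m$, $\eps$ and $\delta\le\delta_0$ depend on $n$. Say that a sequence of sets has root-$n$ length if $\sup_{\cM(\eps)}\EE|\hat C|=O(n^{-1/2})$.
\begin{itemize}
\item[(a)] There are $(\alpha,\delta)$-valid sets of root-$n$ length if and only if $aN^{-\beta/d}=O(n^{-1/2})$.
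\item[(b)] There are asymptotically conditionally valid sets of root-$n$ length if and only if
\[
m/n^{d/(2\beta+d)}\to\infty\qquad\text{and}\qquad\eps N^{-\beta/d}=O(n^{-1/2}).
\]
\end{itemize}
The sufficiency statements hold for every score and every $\hat w$ allowed in Theorem~\ref{thm:main}(a).
\end{corollary}

For example, with a known shift and $\delta=n^{-2}$, root-$n$ length is attainable exactly when $m$ is at least of order $(n\log n)^{d/(2\beta+d)}$. With $\delta=0$, it is attainable exactly when $N$ is at least of order $n^{d/(2\beta)}$.

\begin{remark}[Conditional versus marginal validity]
Let $\eps=0$, $m\to\infty$ and $m=O(n^{d/(2\beta+d)})$. An $(\alpha/2,\alpha/2)$-valid set has marginal coverage at least $1-\alpha$. Marginal coverage is therefore attainable with length $O(m^{-1/2}n^{-\beta/(2\beta+d)})$. By Theorem~\ref{thm:main}(b), every asymptotically conditionally valid set is longer in the worst case by a factor that tends to infinity. For small targets the two guarantees thus have different optimal rates.
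\end{remark}

\begin{remark}[Scope]
The set \eqref{eq:Cdelta} requires $\beta$, $B$ and $\eps$ to be specified, and we have not optimized its constants. The set \eqref{eq:C} uses them only to tune the smoother. We do not study adaptation to an unknown $\beta$.
\end{remark}

\begin{thebibliography}{99}
\bibitem[Abadie et~al.(2014)]{AIZ}
Abadie, A., Imbens, G.~W. and Zheng, F. (2014). Inference for misspecified models with fixed regressors. \emph{J. Amer. Statist. Assoc.} 109, 1601--1614.
\bibitem[Armstrong and Koles\'ar(2021)]{AK}
Armstrong, T.~B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 1141--1177.
\bibitem[Bonvini et~al.(2024)]{Bonvini}
Bonvini, M., Kennedy, E.~H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
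\bibitem[Donoho(1994)]{Donoho}
Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\bibitem[Ferman(2019)]{Ferman}
Ferman, B. (2019). Matching estimators with few treated and many control observations. arXiv:1909.05093.
\bibitem[Hall and Horowitz(2013)]{HH}
Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Ann. Statist.} 41, 1892--1921.
\bibitem[Hirshberg et~al.(2019)]{HMZ}
Hirshberg, D.~A., Maleki, A. and Zubizarreta, J.~R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.
\bibitem[Jin and Rothenh\"ausler(2024)]{JR}
Jin, Y. and Rothenh\"ausler, D. (2024). Tailored inference for finite populations: conditional validity and transfer across distributions. \emph{Biometrika} 111, 215--233. arXiv:2104.04565.
\bibitem[Kunsch and Rudolf(2018)]{KR}
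Kunsch, R.~J. and Rudolf, D. (2018). Optimal confidence for Monte Carlo integration of smooth functions. arXiv:1809.09890.
\bibitem[McClean et~al.(2024)]{McClean}
McClean, A., Balakrishnan, S., Kennedy, E.~H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
\bibitem[Newey and Robins(2018)]{NR}
Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem[Robins et~al.(1994)]{RRZ}
Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\bibitem[Robins et~al.(2009)]{Robins09}
Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\bibitem[Stone(1982)]{Stone}
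Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\bibitem[Vovk(2012)]{Vovk}
Vovk, V. (2012). Conditional validity of inductive conformal predictors. \emph{Proc. Asian Conf. Mach. Learn.}, 475--490.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Algorithms and convergence guarantees}\label{app:algo}

\subsection{The smoother}

Let $k=2^{dJ}\le n$. For $0\le j\le J$, let $A_j(z)$ be the dyadic cube of volume $2^{dj}/k$ that contains $z$. Fix a basis of the polynomials of degree below $\beta$ that is orthonormal in $L_2([0,1]^d)$ and has first element $1$. Let $\phi_A$ be this vector of functions transported to the cube $A$ by an affine change of variable. Writing $|A|$ for the volume of $A$, define on the half $I_u$
\[
G_A=\frac2{n|A|}\sum_{i\in I_u}\phi_A(Z_i)\phi_A(Z_i)^\top\one\{Z_i\in A\}.
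\]
Call $A$ \emph{usable} if all eigenvalues of $G_A$ lie in $[1/(2B),2B]$. At a point $z$, let $A$ be the smallest usable cube among $A_0(z),\dots,A_J(z)$. Let $H_u(z)$ be its side, and set
\[
\lambda_i(z)=\frac2{n|A|}\phi_A(z)^\top G_A^{-1}\phi_A(Z_i)\one\{Z_i\in A\},\qquad i\in I_u.
\]
If none of these cubes is usable, set $\lambda_i(z)=0$ and $H_u(z)=1$.

\subsection{Estimation guarantees}

\begin{proposition}\label{prop:weights}
The following hold uniformly over $\cM(\eps)$.
\begin{itemize}
\item[(a)] For every $z$, we have $\sum_{i\in I_u}|\lambda_i(z)|\le C$, $|L_uf(z)-f(z)|\le C\|f\|_\beta H_u(z)^\beta$ and $\EE H_u(z)^{2\beta}\le Ck^{-2\beta/d}$.
\item[(b)] $\EE\sum_i\{\gamma_i-w(Z_i)/n\}^2\le C(\eps^2+k/N)/n$, $\EE\|\gamma\|^2\le C\sigma_k^2$ and $\EE\sum_i\gamma_i^4\le C\sigma_k^6$.
\item[(c)] If $k=o(n)$, then $\sigma_k=O_P(\|\gamma\|)$.
\end{itemize}
\end{proposition}

\begin{proof}
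The eigenvalues of $\EE G_A$ lie in $[1/B,B]$. Each entry of $G_A$ is an average of $n/2$ independent terms that are bounded by $C/|A|$ and have variance at most $C/|A|$. Bernstein's inequality, applied to each entry, gives
\begin{equation}\label{eq:usable}
\PP(A\text{ is not usable})\le C\exp(-cn|A|).
\end{equation}
The same bound holds conditionally on any one $Z_i$. Indeed, replacing $Z_i$ by an independent copy changes $G_A$ by at most $C/(n|A|)$, and the bound is trivial when $n|A|$ is bounded.

(a) A usable cube contains at most $Bn|A|$ points of $I_u$, as the first diagonal entry of $G_A$ shows. Also, $|\lambda_i(z)|\le C/(n|A|)$. This gives the first bound. The fit reproduces polynomials of degree below $\beta$, so subtracting the Taylor polynomial of $f$ at $z$ gives the second bound. That bound is trivial if no cube is usable. Finally, $H_u(z)=2^jk^{-1/d}$ with $j\ge1$ implies that $A_{j-1}(z)$ is not usable. Since $k\le n$, this has probability at most $C\exp(-c2^{dj})$. Summing over $j$ gives the third bound.

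(b) Fix $i\in I_u$ and write $A_{ij}=A_j(Z_i)$. Let $U_{i0}=1$. For $j\ge1$, let $U_{ij}$ indicate that some dyadic child of $A_{ij}$ is not usable. Then
\begin{equation}\label{eq:envelope}
|\lambda_i(z)|\le\frac Cn\sum_{j=0}^J\frac{U_{ij}}{|A_{ij}|}\one\{z\in A_{ij}\},\qquad
\EE(U_{ij}\mid Z_i)\le\pi_j:=C\exp(-c2^{dj}).
\end{equation}
Given the attributes in $I_u$, the variable $\nu_u\lambda_i$ has mean $P\{(w-\hat w)\lambda_i\}$ and variance at most $CP\lambda_i^2/N$. By \eqref{eq:envelope}, the mean is at most $(C/n)\sum_jU_{ij}\bar g_j(Z_i)$ in absolute value, where $\bar g_j(z)$ is the $P$-average of $|w-\hat w|$ over $A_j(z)$. Jensen's inequality gives $\|\bar g_j\|_P\le\eps$. By Minkowski's inequality and $\sum_j\pi_j^{1/2}\le C$, the mean has second moment at most $C\eps^2/n^2$. In the same way, $\EE P\lambda_i^2\le Ck/n^2$. Since
\[
\gamma_i-w(Z_i)/n=(\hat w-w)(Z_i)/n+\nu_u\lambda_i/2,
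\]
the first claim follows. The second follows from the first because $w\le B$ and $\eps\le B$.

A binomial variable with mean $x$ has fourth moment at most $C(x^4+x)$. For a cube with $|A|\ge1/k$, the fourth moment of $(Q_m+P_{-u})(A)/|A|$ is therefore at most $C(1+k/N)^3$. These two empirical measures are independent of the attributes in $I_u$. Hence \eqref{eq:envelope}, Minkowski's inequality and $\sum_j\pi_j^{1/4}\le C$ give $\EE\gamma_i^4\le C(1+k/N)^3/n^4$. Summing over $i$ proves the third claim.

(c) Let $U=\bigcup_{j\le m}A_0(Z_j^{\rm new})$, so that $Q_m(U)=1$. Let $F_u$ be the union of the cubes of volume $1/k$ that are not usable for $I_u$. Since constants are reproduced, $|L_u\one_U-\one_U|\le C\one_{F_u}$. By \eqref{eq:identity} and \eqref{eq:usable},
\[
\EE\Big|\sum_{i:Z_i\in U}\gamma_i-1\Big|\le C\sum_u\EE(Q_m+P_{-u})(F_u)\le C\exp(-cn/k)\to0.
\]
The expected number of source attributes in $U$ is at most $n\min(1,Bm/k)\le C\sigma_k^{-2}$. The Cauchy--Schwarz inequality now gives $1-o_P(1)\le\|\gamma\|\,O_P(\sigma_k^{-1})$.
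\end{proof}

\section{Proofs for main results}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Apply Lemma~\ref{lem:imbalance}(a) and Markov's inequality conditionally on the attributes in $I_u$. Together with (ii), they give $\sup_{\theta\in\Theta_n}|R(\theta)|=o_P(V^{1/2})$. Hence $R(\theta_m)=o_P(V^{1/2})$. Since $Q_mt_{\theta_m}=0$, equation \eqref{eq:decomp} yields $\hat S(\theta_m)=W(\theta_m)+o_P(V^{1/2})$.

Given $\cZ$, the weights and $\theta_m$ are fixed, and the $e_i(\theta_m)$ are independent and centered. By the Berry--Esseen and Cauchy--Schwarz inequalities, the Kolmogorov distance between the conditional law of $W(\theta_m)/V^{1/2}$ and the standard normal law is at most
\[
CV^{-3/2}\sum_i|\gamma_i|^3\EE\{|e_i(\theta_m)|^3\mid\cZ\}
\le CV^{-1}\Big[\sum_i\gamma_i^4\EE\{e_i(\theta_m)^4\mid\cZ\}\Big]^{1/2}=o_P(1).
\]
If $X_n=o_P(1)$, then $\PP(|X_n|>x\mid\cZ)=o_P(1)$ for each $x>0$, because its expectation tends to zero. We apply this to $R(\theta_m)/V^{1/2}$ and to $\hat V(\theta_m)/V-1$. It follows that, for every small $x>0$, the conditional coverage lies between $2\Phi(z_{1-\alpha/2}-x)-1-o_P(1)$ and $2\Phi(z_{1-\alpha/2}+x)-1+o_P(1)$, where $\Phi$ is the normal distribution function. Letting $x\downarrow0$ completes the proof.\qed

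\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

We first record three bounds that hold for every $k\le n$. By Assumption~\ref{ass:model}(ii) and Proposition~\ref{prop:weights}(a), both $|r_{u,\theta}|$ and $|\dot r_{u,\theta}|$ are at most $CH_u^\beta$. Lemma~\ref{lem:imbalance}(a) then gives
\begin{equation}\label{eq:R}
\EE\sup_\theta|R(\theta)|\le C(\eps+N^{-1/2})k^{-\beta/d}.
\end{equation}
Assumption~\ref{ass:model}(iii) permits differentiation under the conditional expectation. It also shows that $e_i(\theta)$, $e_i(\theta)^2-v_\theta(Z_i)$ and their derivatives in $\theta$ are conditionally centered, with conditional variance at most $C$. By \eqref{eq:sobolev} below, every $\cZ$-measurable vector $\omega$ satisfies
\begin{equation}\label{eq:noise}
\EE\Big[\sup_\theta\Big|\sum_i\omega_ie_i(\theta)\Big|+\sup_\theta\Big|\sum_i\omega_i\{e_i(\theta)^2-v_\theta(Z_i)\}\Big|\;\Big|\;\cZ\Big]\le C\|\omega\|.
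\end{equation}
Finally, Assumption~\ref{ass:model}(iv) and \eqref{eq:decomp} give
\begin{equation}\label{eq:length}
|\theta-\theta_m|\le B|Q_mt_\theta|\le B\big\{|\hat S(\theta)|+\sup|W|+\sup|R|\big\}.
\end{equation}

(a) To obtain uniformity, we argue along an arbitrary sequence of pairs in $\cM(\eps)$. With probability tending to one, each of the $\lceil\log n\rceil^d$ cubes that define $\check t$ contains at least $cn/\lceil\log n\rceil^d$ source points. Applying \eqref{eq:noise} on each cube and summing bounds the noise in $\check t$ by $O_P\{n^{-1/2}(\log n)^{3d/2}\}$. With H\"older continuity, this gives $\sup_{\theta,z}|\check t_\theta(z)-t_\theta(z)|=o_P(1)$.

Next we apply \eqref{eq:noise} with $\omega_i=\gamma_i^2$. Proposition~\ref{prop:weights}(b) gives $\|\omega\|=O_P(\sigma_k^3)$, and $\sigma_k\to0$ because $k=o(n)$. Moreover, $\hat V(\theta)^{1/2}$ differs from $\{\sum_i\gamma_i^2e_i(\theta)^2\}^{1/2}$ by at most $\|\gamma\|\sup|\check t-t|=o_P(\sigma_k)$. Therefore
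\begin{equation}\label{eq:Vhat}
\sup_\theta\Big|\hat V(\theta)-\sum_i\gamma_i^2v_\theta(Z_i)\Big|=o_P(\sigma_k^2).
\end{equation}
Since $V\ge\|\gamma\|^2/B$, Proposition~\ref{prop:weights}(c) gives $\sigma_k^2=O_P(V)$. Condition (i) of Theorem~\ref{thm:general} now follows from \eqref{eq:Vhat} and $\sum_i\gamma_i^4=O_P(\sigma_k^6)$. Condition (ii) holds with $\Theta_n=\Theta$, because its left side is $O_P\{(\eps+N^{-1/2})k^{-\beta/d}\}=o_P(\sigma_k)$. This proves the coverage statement. The bound $|\hat C|=O_P(\sigma_k)$ follows from \eqref{eq:R}--\eqref{eq:Vhat}.

(b) Here $m\to\infty$ and $n\sigma_k^2\to1$. We have $|\theta_m-\theta_0|\le B|Q_mt_{\theta_0}|=O_P(m^{-1/2})$. Let $\mathcal N=[\theta_m-n^{-1/4},\theta_m+n^{-1/4}]$. By \eqref{eq:length}, $\hat C\subset\mathcal N\subset\Theta$ with probability tending to one. Uniformly over $\theta\in\mathcal N$,
\begin{gather*}
Q_mt_\theta=(\theta-\theta_m)\{Q\dot t_{\theta_0}+o_P(1)\},\qquad
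W(\theta)+R(\theta)=W(\theta_m)+o_P(n^{-1/2}),\\
n\hat V(\theta)=P(w^2v_{\theta_0})+o_P(1).
\end{gather*}
The first relation follows from the law of large numbers and dominated convergence, since $\dot t_\theta(z)$ is bounded and continuous in $\theta$. The second follows from \eqref{eq:R} and $\int_{\mathcal N}|\dot W|=O_P(n^{-3/4})$. The third follows from \eqref{eq:Vhat}, the first bound of Proposition~\ref{prop:weights}(b), the law of large numbers and $|\dot v_\theta|\le C$.

Consequently $\hat C$ contains one interval, and is contained in another, each centered at $\theta_m-W(\theta_m)/Q\dot t_{\theta_0}$ and of length $\{2z_{1-\alpha/2}\sigma_{\shift}+o_P(1)\}/\sqrt n$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

For $x>0$, define
\begin{equation}\label{eq:Psi}
k(x)=(nNx^2)^{\frac d{2\beta+d}},\qquad
\Psi(x)=x^{\frac d{2\beta+d}}(nN)^{-\frac\beta{2\beta+d}}=x\,k(x)^{-\beta/d}=\sqrt{\frac{k(x)}{nN}},
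\end{equation}
and let $\Psi(0)=0$. Then $\rho=n^{-1/2}+\Psi(a)+an^{-\beta/d}$. Since $Na^2\ge1$, we have $k(a)\ge1$, so the choice of $k$ in \eqref{eq:Cdelta} is well defined.

Apply Lemma~\ref{lem:imbalance}(b) with $g=CH_u^\beta$, conditionally on the attributes in $I_u$, for $u=1,2$. For a suitable $C_*$, the $\cZ$-measurable event $\{\sup_\theta|R(\theta)|\le C_*a\hat H\}$ then has probability at least $1-\delta$. On this event, $\theta_m\notin\hat C_\delta$ implies $|W(\theta_m)|>B\alpha^{-1/2}\|\gamma\|$. Since $V\le B^2\|\gamma\|^2$, Chebyshev's inequality bounds the conditional probability of this by $\alpha$. This proves validity.

By \eqref{eq:R}, \eqref{eq:noise}, \eqref{eq:length} and Proposition~\ref{prop:weights},
\[
\EE|\hat C_\delta|\le C(\sigma_k+ak^{-\beta/d})\le C\Big\{n^{-1/2}+\sqrt{k/(nN)}+ak^{-\beta/d}\Big\}.
\]
Our $k$ is within a factor $2^d$ of $\min\{n,k(a)\}$. By \eqref{eq:Psi}, the right side is at most $C\rho$.\qed

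\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

Let $\zeta=(1-2\alpha)/100$, and take $\delta_0\le\zeta$ sufficiently small. All constructions use $Y\in\{-1,1\}$ with conditional mean $\mu$, where $\|\mu\|_\beta\le1/2$. Parts (ii)--(iv) of Assumption~\ref{ass:model} then hold, and $\theta_m=Q_m\mu$.

\paragraph{Step 1: a reduction.}
Suppose that $\Pi_+$ and $\Pi_-$ are joint laws of $\mu$ and the data, and that $\Pi_0$ is a mixture of laws in $\cM(\eps)$. Suppose also that, for some $r>0$ and both signs,
\begin{itemize}
\item[(L1)] $\Pi_\pm(\theta_m\in\hat C)\ge1-\alpha-\zeta$;
\item[(L2)] $\Pi_\pm(\pm\theta_m\ge r)\ge1-9\zeta$;
\item[(L3)] the laws of the data under $\Pi_\pm$ and $\Pi_0$ are within $\zeta$ in total variation.
\end{itemize}
Then, under $\Pi_0$, the set $\hat C$ meets each of $[r,\infty)$ and $(-\infty,-r]$ with probability at least $1-\alpha-11\zeta$. It meets both with probability at least $1-2\alpha-22\zeta=78\zeta$. Hence $\sup_{\cM(\eps)}\EE|\hat C|\ge cr$.

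If $\Pi_\pm$ are themselves mixtures of laws in the model, then (L1) follows from validity. As a first application, take uniform attributes, $\mu\equiv\pm cn^{-1/2}$ with $c$ small, and $\Pi_0=\Pi_-$. Pinsker's inequality gives (L3), and we obtain the lower bound $cn^{-1/2}$.

\paragraph{Step 2: random bumps.}
Partition $[0,1]^d$ into $k$ equal cubes $A$, where $k$ is a power of $2^d$ that may now exceed $n$. Let $\psi$ be a smooth function with compact support in $(0,1)^d$ and $|\psi|\le1$. Let $\psi_A$ be its copy on $A$, obtained by an affine change of variable. For signs $\xi=(\xi_A)$, put
\[
f_\xi=\sum_A\xi_A\psi_A,\qquad b=c_1k^{-\beta/d}.
\]
For small $c_1\le1/4$, the functions $bf_\xi/(1+hf_\xi)$ with $|h|\le1/4$ have H\"older norm at most $1/2$. This is because they are sums of disjointly supported, rescaled copies of $\pm b\psi/(1\pm h\psi)$.

We need one divergence bound. Let $F_\pm=\prod_{i=1}^j(1\pm x_i)$ be product densities with respect to a product probability measure. Here $x_i$ is a centered function of the $i$th coordinate, with $|x_i|\le x<1$. Put $\bar F=(F_++F_-)/2$. Then
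\begin{equation}\label{eq:hell}
\int\frac{(F_+-F_-)^2}{4\bar F}\le\int\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\le2jx^2.
\end{equation}
The first inequality uses $(\sqrt{F_+}+\sqrt{F_-})^2\le4\bar F$. The second uses subadditivity of the squared Hellinger distance and $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$.

Now fix the attributes, and let $n_A$ be the number of source attributes in $A$. Let $K_{\boldsymbol\kappa}$ be the law of the outcomes when $\mu=bf_\xi$ and the signs are independent with means $\boldsymbol\kappa=(\kappa_A)$. This law is a product over cubes. The factor for $A$ has density $\bar F+\kappa_A(F_+-F_-)/2$ with respect to fair signs, where $x_i=b\psi_A(Z_i)y_i$. We bound the Kullback--Leibler divergence of each factor by its chi-squared divergence and use \eqref{eq:hell}. This gives
\begin{equation}\label{eq:KL}
\KL(K_{\boldsymbol\kappa}\,\|\,K_{\boldsymbol0})\le2b^2\sum_A\kappa_A^2n_A.
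\end{equation}

\paragraph{Step 3: the terms in $\delta$.}
Let $x=\sqrt{\ell/N}$. We prove the lower bounds $cxn^{-\beta/d}$ and $c\Psi(x)$. By \eqref{eq:Psi}, $\Psi(x)\le n^{-1/2}$ if $k(x)\le N$, and $\Psi(x)\le xn^{-\beta/d}$ if $k(x)\ge n$. The second bound therefore needs a separate proof only when $N=m<k(x)<n$.

Let all attributes be uniform, so that $w=\hat w=1$. Take $\psi\ge0$ with $\int\psi\ge1-\zeta$, and let $\mu=bf_\xi$. We choose $k$ and a $\cZ$-measurable collection $\cS$ of cubes in one of two ways.
\begin{itemize}
\item[(I)] For the bound $cxn^{-\beta/d}$, let $k$ be the smallest power of $2^d$ that is at least $n/\zeta$. Let $\cS$ consist of the cubes that contain a target attribute and no source attribute.
\item[(II)] For the bound $c\Psi(x)$ when $m<k(x)<n$, let $k$ be the smallest power of $2^d$ that is at least $k(x)$. Let $\cS$ consist of the cubes that contain a target attribute.
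\end{itemize}
In both cases, $N'=\min(m,k)$ satisfies $N\le N'\le CN$, and $\cS$ has at most $N'$ elements. Define $\kappa>0$ by
\[
\kappa^2=\min\Big\{1,\frac{\zeta\log(1/\delta)}{2N'}\Big\},
\]
so that $cx\le\kappa\le x$. Under $\Pi_0$, the signs are fair, mutually independent, and independent of $\cZ$. Under $\Pi_\pm$, we first draw $\cZ$ and then draw independent signs, with mean $\pm\kappa$ on $\cS$ and mean zero elsewhere. Under all three laws, the outcomes given $(\xi,\cZ)$ are drawn with mean $bf_\xi$. The laws $\Pi_\pm$ are not mixtures of laws in the model, so (L1) requires an argument.

\emph{Verification of (L1).} Let $E$ be the set of pairs $(\xi,\cZ)$ at which the conditional coverage is below $1-\alpha$. Validity gives $\Pi_0(E)\le\delta$. If $\delta=0$, then $\Pi_\pm(E)=0$ by absolute continuity. Suppose that $\delta>0$. A sign with mean $\pm\kappa$ has Kullback--Leibler divergence at most $\kappa^2$ from a fair sign. Hence $\KL(\Pi_\pm\|\Pi_0)\le N'\kappa^2\le(\zeta/2)\log(1/\delta)$. The data processing inequality, applied to $\one_E$, gives
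\[
\Pi_\pm(E)\log(1/\delta)\le\KL(\Pi_\pm\|\Pi_0)+\log2.
\]
Thus $\Pi_\pm(E)\le\zeta$ if $\delta_0$ is small. The conditional coverage given $(\xi,\cZ)$ is the same under all three laws, so (L1) follows.

\emph{Verification of (L2).} Let $u_A=Q_m\psi_A\ge0$ and $T=\sum_{A\in\cS}u_A$. Then $\theta_m=b\sum_A\xi_Au_A$ and $\sum_Au_A\le1$. In case (I), a cube is free of source attributes with probability at least $1-\zeta$, independently of the target attributes. In both cases, therefore, $\EE T\ge1-2\zeta$. By Markov's inequality, $T\ge3/4$ with probability at least $1-8\zeta$.

If $\kappa=1$, then $\pm\theta_m\ge b(2T-1)\ge b/2$ on this event. If $\kappa<1$, then $\theta_m$ has conditional mean $\pm\kappa bT$ given $\cZ$. Its expected conditional variance is at most
\[
b^2\,\EE\sum_AQ_m(A)^2\le b^2(1/m+1/k)\le2b^2/N'.
\]
By Chebyshev's inequality, $\theta_m$ deviates from its conditional mean by more than $\kappa b/4$ with probability at most $32/(N'\kappa^2)=64/\{\zeta\log(1/\delta)\}\le\zeta$. So (L2) holds with $r=\kappa b/2$.

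\emph{Verification of (L3).} In case (I), the signs on $\cS$ affect no outcome, so the three laws of the data coincide. In case (II), $\cS$ is independent of the source attributes. By \eqref{eq:KL}, the divergence between the laws of the data is at most
\[
2b^2\kappa^2\,mn/k\le2c_1^2\,nNx^2\,k^{-1-2\beta/d}\le2c_1^2.
\]
Pinsker's inequality gives (L3) for $c_1\le\zeta$.

Since $r\ge cxk^{-\beta/d}$, Step~1 yields both lower bounds.

\paragraph{Step 4: the term in $\eps$.}
Since $\Psi(a)\le\Psi(\eps)+\Psi(\sqrt{\ell/N})$, it remains to prove the lower bound $c\Psi(\eps)$. If $N\eps^2$ is below a constant, this follows from Step~3, because $\ell\ge1$. If $k(\eps)\le N$, it follows from Step~1. We may thus assume that $N\eps^2\ge C_0$ for a large constant $C_0$, and that $k(\eps)>N$.

Let $k$ be the smallest power of $2^d$ that is at least $k(\eps)$, and let $h=\eps/(4B)\le1/4$. Then
\begin{equation}\label{eq:budget}
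b^2h^2nN/k\le c_1^2.
\end{equation}
Take a nonzero $\psi$ with $\int\psi=0$. Let $\Pi_\pm$ be the mixtures, over independent fair signs, of the following laws:
\[
\begin{array}{c|ccc}
&\text{source density}&\text{target density}&\mu\\\hline
m\le n&1&1\pm hf_\xi&bf_\xi\\
m>n&1\mp hf_\xi&1&bf_\xi/(1\mp hf_\xi)
\end{array}
\]
In both rows $|w-1|\le4h/3\le\eps$. These laws therefore belong to $\cM(\eps)$, and (L1) holds. In both rows we also have $\pm Q\mu\ge\frac45hb\int\psi^2$ and $\Var(\theta_m\mid\xi)\le2b^2/m$. For large $C_0$, Chebyshev's inequality gives (L2) with $r=\frac12hb\int\psi^2\ge c\Psi(\eps)$.

It remains to check (L3) with $\Pi_0=\Pi_-$. Because $\int\psi=0$, the labels that record which cube contains each attribute are i.i.d.\ uniform, whatever the signs are.

Suppose first that $m\le n$. The law of $\cZ$ is the same under $\Pi_+$ and $\Pi_-$, by the symmetry $\xi\mapsto-\xi$. Given $\cZ$, the signs are independent with means $\pm\kappa_A$, where
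\[
\kappa_A=\frac{F_+-F_-}{F_++F_-},\qquad F_\pm=\prod_{j:Z_j^{\rm new}\in A}\{1\pm h\psi_A(Z_j^{\rm new})\}.
\]
Given the labels, the target attributes in $A$ have joint density $\bar F$ with respect to the uniform law. Hence \eqref{eq:hell} gives $\EE\kappa_A^2\le2h^2m/k$. Also, $n_A$ is independent of $\kappa_A$ and has mean $n/k$. Consider the law under which $\cZ$ has this common distribution and the outcomes follow $K_{\boldsymbol0}$. By \eqref{eq:KL} and \eqref{eq:budget}, each of the two laws of the data has divergence at most $4b^2h^2mn/k\le4c_1^2$ from it. Pinsker's inequality and the triangle inequality give (L3) for small $c_1$.

Suppose next that $m>n$, so that $k>n$. The target attributes now carry no information. A source observation has density $1+f_\xi(z)(by\mp h)$ with respect to the product of the uniform law and a fair sign. Given the labels, the data in different cubes are independent. In a cube with $j$ observations, their density is
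\[
M_\pm=\sum_{\substack{S\subset\{1,\dots,j\}\\|S|\text{ even}}}\ \prod_{i\in S}\psi_A(z_i)(by_i\mp h).
\]
We have $M_\pm\ge2^{-j}$, since $M_\pm$ is an average of two products whose factors are at least $1/2$. Only monomials of odd degree in $h$ survive in $M_+-M_-$. Since $|S|$ is even, these also have odd degree in $b$. There are at most $3^j$ of them, so
\[
|M_+-M_-|\le2\cdot3^j\,hb\,\one\{j\ge2\}.
\]
Bounding the divergence in each cube by the chi-squared divergence, we find that the divergence between the two laws of the data is at most
\[
4kh^2b^2\,\EE\{18^{n_A}n_A(n_A-1)\}
=4kh^2b^2\,\frac{18^2n(n-1)}{k^2}\Big(1+\frac{17}k\Big)^{n-2}\le Cc_1^2.
\]
The last step uses $k>n$ and \eqref{eq:budget}. Again (L3) holds for small $c_1$. This proves part (b).

\paragraph{Step 5: when the bounds match.}
Suppose that $N\eps^2\le B^2(\ell+n^{2\beta/d})$. Then $N\eps^2\le2B^2\ell$ or $N\eps^2\le2B^2n^{2\beta/d}$. In the first case, $\eps n^{-\beta/d}\le C\sqrt{\ell/N}\,n^{-\beta/d}$. In the second case $k(\eps)\le Cn$, so $\eps n^{-\beta/d}\le C\Psi(\eps)\le C\Psi(a)$. In both cases the lower bound is at least $c\rho$.\qed

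\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

(a) Let $y=a\sqrt n\,N^{-\beta/d}$. Then $\sqrt n\,\Psi(a)=y^{d/(2\beta+d)}$ and $\sqrt n\,an^{-\beta/d}\le y$. By the two parts of Theorem~\ref{thm:main}, root-$n$ length is attainable if and only if $y=O(1)$.

(b) The condition $m/n^{d/(2\beta+d)}\to\infty$ is equivalent to $N^{1+2\beta/d}/n\to\infty$. Suppose that both stated conditions hold. Choose $\delta_n\to0$ so slowly that $\ell=O(N^{1+2\beta/d}/n)$. Then $y=O(1)$, and (a) applies.

Conversely, suppose that asymptotically conditionally valid sets of root-$n$ length exist. Fix $\alpha'\in(\alpha,1/2)$. The sets are $(\alpha',\delta_n)$-valid for some $\delta_n\to0$, so (a) at level $\alpha'$ gives $y=O(1)$. This implies the condition on $\eps$. It also implies $n\ell=O(N^{1+2\beta/d})$, which forces $N\to\infty$. Hence $\ell\to\infty$, and therefore $N^{1+2\beta/d}/n\to\infty$.\qed

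\section{Auxiliary results}

A continuously differentiable function $F$ on a compact interval of length $\Delta$ satisfies
\begin{equation}\label{eq:sobolev}
\sup_\theta|F(\theta)|\le\frac1\Delta\int\{|F(\theta)|+\Delta|\dot F(\theta)|\}\,d\theta.
\end{equation}
To see this, average the inequality $|F(\theta)|\le|F(\theta')|+\int|\dot F|$ over $\theta'$.

\begin{lemma}[Imbalance of the attributes]\label{lem:imbalance}
Let $r_\theta(z)$ be nonrandom and continuously differentiable in $\theta$ on a compact interval of length $\Delta$. Suppose that $|r_\theta|\le g$ and $\Delta|\dot r_\theta|\le g$ for all $\theta$.
\begin{itemize}
\item[(a)] $\EE\sup_\theta|\nu_ur_\theta|\le3\big(\|\hat w-w\|_P\|g\|_P+m^{-1/2}\|g\|_Q+n^{-1/2}\|\hat wg\|_P\big)$.
\item[(b)] Suppose that $0\le w,\hat w\le B$ and $\|\hat w-w\|_P\le\eps$. Let $\delta\in[0,1]$, and let $a$ be as in \eqref{eq:a}. With probability at least $1-\delta/2$,
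\[
\sup_\theta|\nu_ur_\theta|\le Ca\,\hat g,\qquad\text{where }\hat g^2=(Q_m+P_{-u})g^2,
\]
and $C$ depends only on $B$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $|f|\le g$, the variable $\nu_uf$ has mean $P\{(w-\hat w)f\}$ and variance at most $\|g\|_Q^2/m+2\|\hat wg\|_P^2/n$. Apply this to $f=r_\theta$ and to $f=\Delta\dot r_\theta$, and use \eqref{eq:sobolev}.

(b) The bound $\sup_\theta|\nu_ur_\theta|\le(1+B)\hat g$ always holds. Put $q=4+\log(1/\delta)$ and $\pi=16q/N$. If $\pi\ge1$, which includes the case $\delta=0$, then $a\ge1/8$ and we are done. So suppose that $\pi<1$. Then $\sqrt\pi\le8\sqrt{\ell/N}$.

Choose $\tau\ge0$ such that $P(g>\tau)\le\pi\le P(g\ge\tau)$, and put $\varsigma^2=P\{\min(g,\tau)^2\}$. Then $\varsigma^2\ge\pi\tau^2$. We treat the sets $\{g>\tau\}$ and $\{g\le\tau\}$ separately.

A binomial variable with mean at most $x$ exceeds $2x$ with probability at most $\exp(-x/3)$. Therefore, outside an event of probability $2\exp(-q)$, we have $Q_m(g>\tau)\le2B\pi$ and $P_{-u}(g>\tau)\le2\pi$. In that case the Cauchy--Schwarz inequality gives
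\begin{equation}\label{eq:tail}
\sup_\theta\big|\nu_u(r_\theta\one\{g>\tau\})\big|\le C\sqrt\pi\,\hat g.
\end{equation}

If $\tau=0$, the remaining part is zero. Suppose that $\tau>0$. For $|f|\le\min(g,\tau)$ we have $|\EE\nu_uf|\le\eps\varsigma$. The moment form of Bernstein's inequality gives
\[
\big(\EE|\nu_uf-\EE\nu_uf|^q\big)^{1/q}\le C\big(\varsigma\sqrt{q/N}+\tau q/N\big)\le C\sqrt\pi\,\varsigma.
\]
By \eqref{eq:sobolev} and Minkowski's integral inequality, the $L_q$ norm of $\sup_\theta|\nu_u(r_\theta\one\{g\le\tau\})|$ is at most $C(\eps+\sqrt\pi)\varsigma$. By Markov's inequality, outside an event of probability $\exp(-q)$,
\begin{equation}\label{eq:bulk}
\sup_\theta\big|\nu_u(r_\theta\one\{g\le\tau\})\big|\le C(\eps+\sqrt\pi)\varsigma.
\end{equation}
Finally, the Chernoff bound for variables in $[0,\tau^2]$ shows that $P_{-u}\{\min(g,\tau)^2\}\ge\varsigma^2/2$ outside an event of probability $\exp\{-n\varsigma^2/(16\tau^2)\}\le\exp(-q)$. In that case $\varsigma\le\sqrt2\,\hat g$. Adding \eqref{eq:tail} and \eqref{eq:bulk} proves the claim, because the total failure probability is at most $4\exp(-q)\le\delta/2$.
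\end{proof}

\end{document}
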